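# An Exact Floor for the Strong-Robustness of Classifiers Under Any Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong-robustness of a classifier is the probability that it gives the same label to two samples that an oracle regards as close. A classifier that picks one of $k$ labels by a fair coin scores $1/k$. This paper asks whether a classifier can score less than the coin at every small radius, and by how much. For independent samples, we determine the lowest possible score from the oracle's norm on $\mathbb R^n$ and the correlation dimension $s\in(0,n)$ of the data. This floor equals $1/k$ if and only if $\|z\|^{-s}$ is positive definite. Thus the coin is the worst classifier under every norm when $n\le3$, but not when $n\ge4$. For $\ell_q^n$ with $2<q\le\infty$, the sharp bound independent of $n$ is

$$\frac1{1+(k-1)\,2^{s(1-2/q)}}.$$

The main tool for this bound is a sharp Cauchy–Schwarz inequality for the kernel $\exp(-\|z\|_q^q)$ in the range $q>2$, where that kernel is not positive definite.

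## 1 Introduction

Wang, Gao & Qi (2016) analyze a classifier $f_1$ together with an oracle $f_2$, which supplies the true labels and decides which samples are close. They call $f_1$ strong-robust if it is likely to agree on a pair of samples, given that the oracle finds the pair close and labels it alike. This definition conditions on a pair of samples, whereas most definitions of robustness perturb a single sample.

Their discussion suggests that the worst thing a classifier can do is to use a feature that the oracle ignores, and that the choice of norm is unimportant. The extreme case is a classifier that reads only an irrelevant feature. To the oracle, this classifier is a coin. Three questions follow:

- Can a classifier be less strong-robust than a coin at every small radius?
- If so, what is the lowest possible strong-robustness?
- Does the answer depend on the oracle's norm?

We have not found these questions in the literature. Our contributions are as follows:

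- Section 2 defines the robustness floor of a normed feature space.
- Section 4 gives an exact formula for the floor, and a necessary and sufficient condition for the coin to attain it. It then finds the sharp bound for $\ell_q$ norms through a new kernel inequality.
- Section 5 shows that the norm first matters in dimension four. It also shows that accurate classifiers with no unnecessary feature come arbitrarily close to the floor.

Proofs are in Section 7. Table 1 collects the notation.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $f_1$ | The classifier, with labels in $Y=\{1,\dots,k\}$, $k\ge2$. |
| $f_2=c_2\circ g_2$ | The oracle, with feature map $g_2:X\to X_2$. |
| $D$ | The distance $d_2(g_2(x),g_2(x'))$ between independent samples $x,x'$. |
| $R(\delta)$ | Strong-robustness at radius $\delta$. |
| $s$ | The lower correlation dimension of the oracle's features. |
| $E$ | A normed space $(\mathbb R^n,\lVert\cdot\rVert)$. |
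| $\rho_k(E,s)$ | The robustness floor. |
| $K(\alpha,\beta)$ | $\iint K(u,v)\,d\alpha(u)\,d\beta(v)$, for a kernel $K$. |
| $\kappa$ | $2^{1-2/q}$, which is $2$ when $q=\infty$. |

## 2 Define the Robustness Floor

### 2.1 Previous Formulation

A *task* consists of a probability space $X$, a measurable map $g_2$ into a separable metric space $(X_2,d_2)$, and a measurable oracle $f_2=c_2\circ g_2:X\to Y$. A *classifier* is any measurable map $f_1:X\to Y$. For independent samples $x,x'$, put

$$
\begin{aligned}
C(\delta)&=\mathbb P(D<\delta),\\
T(\delta)&=\mathbb P(D<\delta,\ f_2(x)=f_2(x')),\\
S(\delta)&=\mathbb P(D<\delta,\ f_2(x)=f_2(x'),\ f_1(x)=f_1(x')).
\end{aligned}
$$

Separability gives $T(\delta)>0$. Definition 4.1 of Wang et al. (2016) calls $f_1$ $\{\delta,\eta\}$-strong-robust when

$$R(\delta):=\frac{S(\delta)}{T(\delta)}>1-\eta. \tag{2.1}$$

That definition leaves the joint law of $(x,x')$ unspecified. We use independent samples throughout. This agrees with their Eq. (13.4), which counts pairs in a finite sample space.

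### 2.2 Compared with What, and at Which Radius?

Suppose $f_1(x)$ is uniform on $Y$ and independent of $g_2(x)$. Then $R(\delta)=1/k$ for every $\delta$. We call this classifier *the coin*.

At a single radius, it is easy to do worse. Take uniform data on $\{0,1\}^n$, the Euclidean norm and a constant oracle. The parity classifier has $R(\delta)=1/(n+1)$ for $1<\delta\le\sqrt2$. However, it has $R(\delta)=1$ for all $\delta\le1$. We are interested in failure that shrinking the radius cannot repair, so we study $\limsup_{\delta\to0}R(\delta)$.

### 2.3 Formulation of the Floor

The *dimension* of a task is the lower correlation dimension of its features (Grassberger & Procaccia, 1983):

$$s=\liminf_{\delta\to0}\frac{\log C(\delta)}{\log\delta}. \tag{2.2}$$

In an $n$-dimensional normed space, $0\le s\le n$ (Lemma (7.1)).

**Definition 2.1.** *The **robustness floor** $\rho_k(E,s)$ is the infimum of $\limsup_{\delta\to0}R(\delta)$ over all tasks of dimension $s$ with $X_2=E$, and all classifiers for them.*

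## 3 Background: Distances Between Independent Samples

### 3.1 Background: Positive Definite Powers of Norms

For $0<s<n$ and bounded, compactly supported functions $p,p'$ on $E$, the Riesz energy is

$$I_s(p,p')=\iint\frac{p(z)p'(z')}{\|z-z'\|^s}\,dz\,dz',\qquad I_s(p)=I_s(p,p).$$

We call $\|z\|^{-s}$ *positive definite* if $I_s(p)\ge0$ for every such real $p$. By approximation with test functions, this is the usual notion for distributions. Koldobsky (1999) showed that it is equivalent to embedding of $E$ in $L_{-s}$. We use three published facts, each for $0<s<n$.

- **(F1)** For every norm, $\|z\|^{-s}$ is positive definite when $s\ge n-3$ (Koldobsky, 2005, Chapter 4).
- **(F2)** For $1\le q\le2$, $\|z\|_q^{-s}$ is positive definite (Koldobsky, 1999, Theorem 2).
- **(F3)** For $2<q\le\infty$ and $s<n-3$, $\|z\|_q^{-s}$ is not positive definite (Koldobsky, 1999, Theorems 3 and 4).

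These facts decide whether positive definiteness fails. They do not measure the size of the failure.

### 3.2 Background: Previous Comparison Inequalities

Schoenberg (1938) showed that $\exp(-\|u-v\|_q^q)$ is positive definite for $q\le2$. It therefore satisfies the Cauchy–Schwarz inequality on measures. For $q>2$, positive definiteness fails already on the line.

The closest quantitative result is due to Naor & Oleszkiewicz (2020). Let $U,V$ be independent random vectors in $L_q$, $2\le q<\infty$, with independent copies $U',V'$. For $q/(q-1)\le p\le q$, they prove by complex interpolation the sharp inequality

$$\mathbb E\|U-U'\|^p+\mathbb E\|V-V'\|^p\le2\kappa^p\,\mathbb E\|U-V\|^p. \tag{3.1}$$

The constant $\kappa$ and the use of complete bipartite configurations to show sharpness come from this line of work. Positive moments, however, do not control the rare close pairs on which Eq. (2.1) conditions.

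Alon & Yuster (1995) and Li & Madiman (2019) do compare probabilities of close pairs. Their constants are packing numbers, which depend on the ambient dimension. Kantz (1994) and Diks et al. (1996) use cross-correlation integrals to compare two measures, the latter with a Gaussian kernel. Theorem (4.3) below controls close pairs in $\ell_q^n$ with no dependence on $n$ and with the best constant.

### 3.3 Background: Other Work on Robustness

Fawzi et al. (2018) use isoperimetry to bound the adversarial robustness of any classifier from above. Franceschi et al. (2018) compare robustness to random and to adversarial $\ell_p$ perturbations. Both studies perturb a single sample. Our problem concerns lower bounds for pairs of samples.

## 4 Determine the Floor

### 4.1 The Floor Is a Ratio of Energies

Define

$$\mathcal E_k(E,s)=\inf\frac{I_s(p_1)+\dots+I_s(p_k)}{I_s(p_1+\dots+p_k)}. \tag{4.1}$$

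The infimum runs over bounded, compactly supported functions $p_i\ge0$ with $\int\sum_ip_i>0$. It involves no oracle and no radius.

**Theorem 4.1.** *For every $n$-dimensional normed space $E$ and every $0<s<n$,*

$$\rho_k(E,s)=\mathcal E_k(E,s).$$

*Proof.* See Section 7.3. □

The lower bound assumes no regularity of the data or the classifier.

### 4.2 Positive Definiteness Is Sufficient and Necessary for the Coin to Be Worst

**Theorem 4.2.** *Let $0<s<n$. Then $\rho_k(E,s)\le1/k$, with equality if and only if $\|z\|^{-s}$ is positive definite.*

*Proof.* See Section 7.4. □

### 4.3 A Dilation by $2^{1-2/q}$ Restores Cauchy–Schwarz

To bound the floor without positive definiteness, we need a substitute for it. On $\ell_q^n$, put

$$
\Phi_\delta(u,v)=
\begin{cases}
\exp\big(-\|u-v\|_q^q/\delta^q\big),&2\le q<\infty,\\
\mathbf 1\{\|u-v\|_\infty<\delta\},&q=\infty.
\end{cases}
$$

**Theorem 4.3.** *Let $2\le q\le\infty$ and $\delta>0$. All finite positive Borel measures $\alpha,\beta$ on $\ell_q^n$ satisfy*

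$$\Phi_\delta(\alpha,\beta)^2\le\Phi_{\kappa\delta}(\alpha,\alpha)\,\Phi_{\kappa\delta}(\beta,\beta). \tag{4.2}$$

*No constant smaller than $\kappa=2^{1-2/q}$ works for all $n$. The case $q=\infty$ holds in every separable metric space, with $\Phi_\delta=\mathbf 1\{d<\delta\}$.*

*Proof.* See Section 7.1 for the inequality and Section 7.5 for sharpness. □

The case $q=2$ is classical. The case $q=\infty$ is elementary and may be folklore. The substance lies in $2<q<\infty$.

Take square roots in Eq. (4.2), integrate against $\delta^{-s-1}d\delta$, and apply the Cauchy–Schwarz inequality. This gives a counterpart of Eq. (3.1) in $\ell_q^n$ for every negative exponent:

$$\mathbb E\|U-V\|_q^{-s}\le\kappa^s\Big(\mathbb E\|U-U'\|_q^{-s}\ \mathbb E\|V-V'\|_q^{-s}\Big)^{1/2},\qquad s>0.$$

### 4.4 The Sharp Floor for $\ell_q$ Norms

**Theorem 4.4.** *Let $2<q\le\infty$. For every task of dimension $s$ with $X_2=\ell_q^n$, every classifier satisfies*

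$$\limsup_{\delta\to0}R(\delta)\ge\frac1{1+(k-1)\,2^{s(1-2/q)}}. \tag{4.3}$$

*For each fixed $s>0$, the floor $\rho_k(\ell_q^n,s)$ converges to the right-hand side as $n\to\infty$. The bound for $q=\infty$ holds for every task of finite dimension $s$ in any separable metric space.*

*Proof.* See Section 7.5. □

For example, take two labels and $s=10$. As $n\to\infty$, the floor is $1/2$ under $\ell_2$, $1/33$ under $\ell_4$, and $1/1025$ under $\ell_\infty$. No metric gives less than $1/1025$.

## 5 Towards Understanding the Role of the Norm

### 5.1 The Norm Matters from Dimension Four On

**Corollary 5.1.**

1. *Under any norm on $\mathbb R^n$, if $s\ge n-3$, every classifier has $\limsup_{\delta\to0}R(\delta)\ge1/k$. This covers all tasks when $n\le3$.*
2. *The same bound holds for all tasks in $\ell_q^n$ when $1\le q\le2$.*
3. *If $2<q\le\infty$ and $0<s<n-3$, then $\rho_k(\ell_q^n,s)<1/k$.*
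4. *For fixed $k$ and $2<q\le\infty$, we have $\inf_{0<s<n}\rho_k(\ell_q^n,s)=e^{-\Theta(n)}$.*

The proof is in Section 7.6, and Table 2 summarizes the cases. The same transition between dimensions three and four occurs for embedding in $L_0$ (Kalton et al., 2007).

Table 2: The floor for $0<s<n$.

| Case | Oracle's norm | Dimension of the data | Floor |
|---|---|---|---|
| (I) | Any | $s\ge n-3$ | $1/k$ |
| (II) | $\ell_q$, $1\le q\le2$ | Any | $1/k$ |
| (III) | $\ell_q$, $2<q\le\infty$ | $s<n-3$ | Strictly below $1/k$ |
| (IV) | $\ell_q$, $2<q\le\infty$ | $s$ fixed, $n\to\infty$ | Tends to $1/(1+(k-1)\kappa^s)$ |

### 5.2 Accuracy and the Right Features Do Not Lift the Floor

**Corollary 5.2.** *Let $0<s<n$ and $\epsilon>0$. There are a task of dimension $s$ with $X=X_2=E$ and a classifier such that:*

- *the data have a compactly supported density, and $g_2$ is the identity;*
- *$f_1$ and $f_2$ are constant near almost every sample;*
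- *$\mathbb P(f_1(x)=f_2(x))\ge1-\epsilon$;*
- *$\lim_{\delta\to0}R(\delta)$ exists and is less than $\rho_k(E,s)+\epsilon$.*

The proof is in Section 7.3.2. This classifier has the oracle's feature space and is almost everywhere continuous. Corollary 5.2 of Wang et al. (2016) asserts strong-robustness under those hypotheses, and their Section 11.3 asserts that $R$ is always $0$ or $1$. For independent pairs, neither assertion holds without further assumptions on the data.

Our examples have clusters at arbitrarily small scales and an unbounded density. Some such concentration is needed to stay below the coin: a bounded feature density has $s=n$, and then Corollary (5.1) applies.

### 5.3 A Guarantee at Finite Radii

Theorem (4.3) also gives a bound with no limit in it. Define $\widetilde S$ and $\widetilde T$ as $S$ and $T$, with the weight $\Phi_\delta(g_2(x),g_2(x'))$ in place of $\mathbf 1\{D<\delta\}$. Put $\widetilde R=\widetilde S/\widetilde T$. For $q=\infty$ these are $S$, $T$ and $R$ themselves.

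**Corollary 5.3.** *Let $X_2$ be any space covered by Theorem (4.3). For every classifier and every $\delta>0$,*

$$\max\{\widetilde R(\delta),\widetilde R(\kappa\delta)\}\ge\frac1{1+(k-1)\,\widetilde T(\kappa\delta)/\widetilde T(\delta)}.$$

The proof is in Section 7.5. The right-hand side depends on the task alone.

## 6 Conclusion

The lowest strong-robustness that can persist at all small radii is a ratio of Riesz energies. The coin attains it exactly when the Riesz kernel of the oracle's norm is positive definite. For $\ell_q$ norms with $q>2$, the odds of disagreement can exceed those of the coin by a factor approaching $2^{s(1-2/q)}$, and no larger factor can persist. We have not found a closed form for the floor at fixed $n$ in Case (III). The space $\ell_\infty^4$ is a natural first case.

## 7 Appendix: Proofs of the Theorems and Corollaries

Let $\mu_{c,i}$ be the measure on $X_2$ given by

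$$\mu_{c,i}(A)=\mathbb P(g_2(x)\in A,\ f_2(x)=c,\ f_1(x)=i),$$

and put $\mu_c=\sum_i\mu_{c,i}$. With the kernel $G_\delta=\mathbf 1\{d_2<\delta\}$, we have

$$S(\delta)=\sum_{c,i}G_\delta(\mu_{c,i},\mu_{c,i}),\qquad T(\delta)=\sum_cG_\delta(\mu_c,\mu_c).$$

We write $|\cdot|$ for the Euclidean norm and $B(u,r)$ for an open ball in $X_2$.

### 7.1 Proof of the Inequality in Theorem (4.3)

#### 7.1.1 Metric Spaces and $q=\infty$

Put $a(v)=\alpha(B(v,\delta))$ and $b(u)=\beta(B(u,\delta))$. Both are positive for $(\alpha\otimes\beta)$-almost every pair in $\Gamma=\{(u,v):d(u,v)<\delta\}$. On $\Gamma$, the triangle inequality gives $a(v)\le\alpha(B(u,2\delta))$. Integrating first in $v$,

$$\iint_\Gamma\frac{a(v)}{b(u)}\,d\alpha\,d\beta\le\int\alpha(B(u,2\delta))\,d\alpha(u)=\Phi_{2\delta}(\alpha,\alpha).$$

Likewise, the integral of $b(u)/a(v)$ over $\Gamma$ is at most $\Phi_{2\delta}(\beta,\beta)$. By the Cauchy–Schwarz inequality, the product of the two integrals is at least $(\alpha\otimes\beta)(\Gamma)^2=\Phi_\delta(\alpha,\beta)^2$. □

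#### 7.1.2 The Case $2\le q<\infty$

The proof uses the classical Mazur map and the factorization of the Gaussian kernel. It combines them with conditional resampling and Jensen's inequality, a method familiar from work on Sidorenko's conjecture (Li & Szegedy, 2011).

By scaling, take $\kappa\delta=1$. By monotone convergence, we may assume that $\alpha,\beta$ are nonzero and compactly supported.

**Step 1: A pointwise inequality.** Let $M$ apply the map $t\mapsto\operatorname{sign}(t)|t|^{q/2}$ to each coordinate, and put

$$F(u,v)=2^{q/2-1}M(u-v).$$

Then $\Phi_\delta(u,v)=e^{-|F(u,v)|^2}$ and $\Phi_{\kappa\delta}(u,u')=e^{-|M(u-u')|^2}$.

In one dimension, $M'$ is even and nondecreasing in $|t|$. Its integral over an interval of length $h$ is therefore least when the interval is centered at zero. Hence

$$M(t+h)-M(t)\ge2M(h/2)=2^{1-q/2}M(h),\qquad h\ge0.$$

Apply this in each coordinate. With $\theta=M(u-u')$, we obtain

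$$\langle\theta,\ F(u,v)-F(u',v)\rangle\ge|\theta|^2\qquad\text{for all }u,u',v. \tag{7.1}$$

**Step 2: A coupling.** Normalize Lebesgue measure on $\mathbb R^n$ so that $\int e^{-4|z|^2}dz=1$. Completing the square gives

$$\int e^{-2|z|^2-2|z+y|^2}\,dz=e^{-|y|^2}. \tag{7.2}$$

Put $Z=\Phi_\delta(\alpha,\beta)$ and write $w=z+F(u,v)$. By Eq. (7.2), the function $Z^{-1}e^{-2|z|^2-2|w|^2}$ is a probability density with respect to $d\alpha(u)\,d\beta(v)\,dz$. Draw $(u,v,z)$ from it. Since $z\mapsto w$ is a translation for fixed $u,v$, the same formula gives the density of $(u,v,w)$. Define

$$a(v,w)=\int e^{-2|w-F(u,v)|^2}d\alpha(u),\qquad b(u,z)=\int e^{-2|z+F(u,v)|^2}d\beta(v).$$

Given $(v,w)$, the variable $u$ has $\alpha$-density $e^{-2|w-F(u,v)|^2}/a(v,w)$. Draw $u'$ independently from this conditional law, and put $z'=w-F(u',v)$.

All expectations below are finite. Indeed, $F$ and $\theta$ are bounded on the supports, the vectors $z,w,z'$ have Gaussian tails, and $|\log a|$ and $|\log b|$ grow at most quadratically.

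Exchanging $(u,z)$ with $(u',z')$ preserves the joint law and changes the sign of $\theta$. Also $z'-z=F(u,v)-F(u',v)$. Thus Eq. (7.1) gives

$$2\,\mathbb E\langle z,\theta\rangle=-\mathbb E\langle z'-z,\theta\rangle\le-\mathbb E|\theta|^2.$$

Consequently,

$$\mathbb E|z+\theta|^2\le\mathbb E|z|^2=\mathbb E|z'|^2. \tag{7.3}$$

**Step 3: Jensen's inequality.** Consider the following positive functions of $(u,v,z,u')$:

$$\pi=\frac{e^{-2|z|^2-2|w|^2-2|z'|^2}}{Z\,a(v,w)},\qquad \psi=\frac{e^{-2|z|^2-2|w|^2-2|z+\theta|^2}}{b(u,z)}.$$

The first is the joint density with respect to $d\alpha(u)\,d\beta(v)\,dz\,d\alpha(u')$. To integrate $\psi$ against this measure, integrate first in $v$, which removes the factor $e^{-2|w|^2}/b(u,z)$. Eq. (7.2) then shows that the integral is $\Phi_{\kappa\delta}(\alpha,\alpha)$. By Jensen's inequality and Eq. (7.3),

$$
\begin{aligned}
\log\Phi_{\kappa\delta}(\alpha,\alpha)
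&=\log\mathbb E[\psi/\pi]\ \ge\ \mathbb E\log(\psi/\pi)\\
&=\log Z+\mathbb E\log\frac{a(v,w)}{b(u,z)}+2\,\mathbb E|z'|^2-2\,\mathbb E|z+\theta|^2\\
&\ge\log Z+\mathbb E\log\frac{a(v,w)}{b(u,z)}.
\end{aligned}
$$

Since $F(v,u)=-F(u,v)$, we may exchange the roles of $(\alpha,u,z)$ and $(\beta,v,w)$. This gives the same law of $(u,v,z,w)$ and exchanges $a$ with $b$. Therefore

$$\log\Phi_{\kappa\delta}(\beta,\beta)\ge\log Z+\mathbb E\log\frac{b(u,z)}{a(v,w)}.$$

Adding the two bounds proves Eq. (4.2). □

### 7.2 Two Lemmas About Dimension

**Lemma 7.1.** *For every task, $T(\delta)\le C(\delta)\le kT(2\delta)$. Hence $T$ may replace $C$ in Eq. (2.2). If $X_2$ is an $n$-dimensional normed space, then $T(\delta)\ge c_0\delta^n$ for some $c_0>0$ and all small $\delta$.*

*Proof.* The first inequality is immediate. By Section 7.1.1 and the arithmetic–geometric mean inequality,

$$C(\delta)=\sum_{c,c'}G_\delta(\mu_c,\mu_{c'})\le\sum_{c,c'}\frac{G_{2\delta}(\mu_c,\mu_c)+G_{2\delta}(\mu_{c'},\mu_{c'})}2=kT(2\delta).$$

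For the last claim, choose a bounded set of positive $\mu_c$-measure for some $c$. Partition it into $O(\delta^{-n})$ cells of diameter less than $\delta$. Then $T(\delta)$ is at least the sum of the squared masses of the cells, and the Cauchy–Schwarz inequality finishes the proof. □

The next lemma lets us treat $T(\delta)$ as if it were exactly $\delta^s$.

**Lemma 7.2.** *Suppose $s<\infty$ and $N>1$. Let $m,m'$ be finite positive measures on $[1,N]$ such that*

$$\int T(u\delta)\,dm(u)\le\int T(u\delta)\,dm'(u)\qquad\text{for }0<\delta\le\delta_0.$$

*Then $\int u^s\,dm\le\int u^s\,dm'$.*

*Proof.* Fix $t>s$ and put $J(r)=\int_r^\infty T(\delta)\delta^{-t-1}d\delta$. This function is nonincreasing, and $J(r)\ge T(r)r^{-t}/t$. Since $t>s$, the right-hand side is unbounded as $r\to0$. Hence $J(r)\to\infty$.

For every $\eta>0$, we also have $T(\delta)\le\delta^{s-\eta}$ for small $\delta$. So $J(r)=O(r^{-(t-s+\eta)})$. It follows that

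$$\liminf_{r\to0}\frac{J(r)}{J(Nr)}\le N^{t-s}, \tag{7.4}$$

because otherwise $J(N^{-j})$ would grow too fast in $j$.

Multiply the hypothesis by $\delta^{-t-1}$ and integrate over $[r,\delta_0]$. We have

$$\int_r^{\delta_0}T(u\delta)\delta^{-t-1}d\delta=u^t\big(J(ur)-J(u\delta_0)\big).$$

Monotonicity of $J$ then gives

$$J(Nr)\int u^t\,dm\le J(r)\int u^t\,dm'+O(1).$$

Divide by $J(Nr)$ and use Eq. (7.4) to get $\int u^t\,dm\le N^{t-s}\int u^t\,dm'$. Finally, let $t\downarrow s$. □

### 7.3 Proof of Theorem (4.1) and Corollary (5.2)

Write $\mathcal E=\mathcal E_k(E,s)$.

#### 7.3.1 The Lower Bound

We cut off the Riesz kernel at small and large distances, in a way that preserves the inequality defining $\mathcal E$. Let $\phi$ be the uniform probability density on $B(0,1/2)$. For $N>2$, put $B=B(0,N/2)$ and

$$H=\|\cdot\|^{-s}*\phi*\phi,\qquad W(z)=\frac{\operatorname{vol}(B\cap(B+z))}{\operatorname{vol}B},\qquad K(u,v)=(HW)(u-v).$$

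The function $H$ is bounded because $s<n$. For a finite positive measure $\nu$, Fubini's theorem gives

$$K(\nu,\nu)=\frac1{\operatorname{vol}B}\int I_s\big((\nu|_{B+y})*\phi\big)\,dy.$$

Each function $(\nu|_{B+y})*\phi$ is nonnegative, bounded and compactly supported. By Eq. (4.1), all finite positive measures $\nu_1,\dots,\nu_k$ therefore satisfy

$$\sum_iK(\nu_i,\nu_i)\ge\mathcal E\,K\Big(\sum_i\nu_i,\sum_i\nu_i\Big). \tag{7.5}$$

The density $\phi*\phi$ is supported in the closed unit ball. For $\|z\|<N$, the set $B\cap(B+z)$ contains a ball of radius $(N-\|z\|)/2$. Hence $K^-(\|u-v\|)\le K(u,v)\le K^+(\|u-v\|)$, where

$$
\begin{aligned}
K^+(r)&=\min\{\sup H,\ (r-1)_+^{-s}\}\,\mathbf 1\{r<N\},\\
K^-(r)&=(1+\max\{r,1\})^{-s}\,\big(1-\max\{r,1\}/N\big)_+^n.
\end{aligned}
$$

Both functions are nonincreasing and right-continuous. They are constant on $[0,1]$ and vanish on $[N,\infty)$. So $K^\pm(r)=m^\pm((r,\infty))$ for finite positive measures $m^\pm$ on $[1,N]$. As $N\to\infty$,

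$$\int u^s\,dm^\pm(u)=s\int_0^Nr^{s-1}K^\pm(r)\,dr=s\log N+O(1). \tag{7.6}$$

Now take any task of dimension $s$ and any classifier. Apply Eq. (7.5) to the images of $\mu_{c,1},\dots,\mu_{c,k}$ under $z\mapsto z/\delta$, and sum over $c$. This gives

$$\int S(u\delta)\,dm^+(u)\ge\mathcal E\int T(u\delta)\,dm^-(u).$$

Let $\gamma>\limsup_{\delta\to0}R(\delta)$. For small $\delta$, we may replace $S$ by $\gamma T$ on the left. Lemma (7.2) yields $\gamma\int u^s\,dm^+\ge\mathcal E\int u^s\,dm^-$. Letting $N\to\infty$ and using Eq. (7.6) gives $\gamma\ge\mathcal E$. Thus $\rho_k(E,s)\ge\mathcal E$.

#### 7.3.2 The Matching Construction

Let $0<\epsilon<1$. Choose $p_1,\dots,p_k$ whose ratio in Eq. (4.1) is less than $\mathcal E+\epsilon$.

**Step 1: Disjoint supports.** Suppose $\sum_ip_i\le A$. In each cube $Q$ of a grid, choose disjoint closed boxes in the interior of $Q$, with volumes $(2A)^{-1}\int_Qp_i$. Omit boxes of volume zero. Replace $p_i$ by the function equal to $2A$ on its boxes and zero elsewhere.

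As the mesh tends to zero, the new functions converge weakly to $p_i$. They are uniformly bounded and supported in a fixed compact set. On the square of that set, the Riesz kernel can be approximated in $L^1$ by continuous kernels. So all the energies converge.

We may therefore assume that the $p_i$ have disjoint compact supports. By scaling, we may also assume that $p=\sum_ip_i$ is a probability density supported in the unit ball. Viewing densities as measures, put

$$S_0(u)=\sum_iG_u(p_i,p_i),\qquad T_0(u)=G_u(p,p).$$

These functions are continuous and nondecreasing. By Fubini's theorem,

$$s\int_0^\infty\frac{S_0(u)}{u^{s+1}}\,du=\sum_iI_s(p_i),\qquad s\int_0^\infty\frac{T_0(u)}{u^{s+1}}\,du=I_s(p). \tag{7.7}$$

**Step 2: Copies at all scales.** Put

$$r_j=e^{-\sqrt j},\qquad \omega_j=\Big(\int_{r_{j+1}}^{r_j}r^{s-1}dr\Big)^{1/2}\le s^{-1/2}e^{-s\sqrt j/2}.$$

Choose $j_0$ so that $4j(j+1)r_j\le1$ for all $j\ge j_0$. Choose $\lambda>0$ with $\lambda\sum_{j\ge j_0}\omega_j=\epsilon$, and fix a unit vector $z_0$.

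For each $j\ge j_0$, take a copy of $p$ dilated by $r_j$ and translated by $z_0/j$. Give it mass $\lambda\omega_j$. Set $f_2=1$ on all the copies, and set $f_1=i$ on the parts that come from $p_i$.

Spread the remaining mass $1-\epsilon$ uniformly over $k$ balls, placed at positive distance from each other and from the copies. Set $f_1=f_2=i$ on the $i$th ball.

Each labelled piece has positive distance from the union of the others. So both labelings extend measurably to $E$ and can be taken constant near each piece. The accuracy is at least $1-\epsilon$.

**Step 3: Counting close pairs.** The $k$ balls contribute $O(\delta^n)=o(\delta^s)$ to $S$ and $T$. Copies $j<j'$ are at distance at least $1/(4j^2)$. A pair from distinct copies can thus be $\delta$-close only if both indices exceed $1/(2\sqrt\delta)$. The total mass of those copies decays faster than any power of $\delta$. Hence

$$S(\delta)=\lambda^2\sum_{j\ge j_0}\omega_j^2\,S_0(\delta/r_j)+o(\delta^s).$$

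Define $\chi(r)=r/r_j$ for $r\in(r_{j+1},r_j]$. Then $\chi\le1$, and $\chi(r)\to1$ as $r\to0$. Substituting $r=\delta/u$ in the definition of $\omega_j^2$ gives

$$\sum_{j\ge j_0}\omega_j^2\,S_0(\delta/r_j)=\delta^s\int_{\delta/r_{j_0}}^\infty\frac{S_0\big(u\,\chi(\delta/u)\big)}{u^{s+1}}\,du.$$

The same formulas hold for $T$ and $T_0$. By dominated convergence and Eq. (7.7),

$$S(\delta)\sim\frac{\lambda^2\delta^s}s\sum_iI_s(p_i),\qquad T(\delta)\sim\frac{\lambda^2\delta^s}s\,I_s(p).$$

The task has dimension $s$, and $R(\delta)$ converges to a number below $\mathcal E+\epsilon$. This proves Theorem (4.1) and Corollary (5.2). □

### 7.4 Proof of Theorem (4.2)

By bilinearity,

$$k\sum_iI_s(p_i)-I_s\Big(\sum_ip_i\Big)=\sum_{i<j}I_s(p_i-p_j).$$

Taking all $p_i$ equal gives $\mathcal E_k\le1/k$. If $\|z\|^{-s}$ is positive definite, the right-hand side is nonnegative, so $\mathcal E_k=1/k$.

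Otherwise, choose $h$ with $I_s(h)<0$. Take $p_1=h_+$ and $p_2=\dots=p_k=h_-$. The right-hand side is $(k-1)I_s(h)<0$, so $\mathcal E_k<1/k$. Theorem (4.1) completes the proof. □

### 7.5 Proof of Theorem (4.4) and Corollary (5.3)

**Finite radii.** Apply Eq. (4.2) to $\mu_{c,i}$ and $\mu_{c,j}$ for $i\ne j$. Use the arithmetic–geometric mean inequality and sum over $c,i,j$. This gives

$$\widetilde T(\delta)-\widetilde S(\delta)\le(k-1)\,\widetilde S(\kappa\delta).$$

If $\widetilde R(\delta)$ and $\widetilde R(\kappa\delta)$ are both at most $\gamma$, it follows that

$$(1-\gamma)\,\widetilde T(\delta)\le(k-1)\,\gamma\,\widetilde T(\kappa\delta). \tag{7.8}$$

Solving for $\gamma$ proves Corollary (5.3).

**The lower bound.** We first check that $\limsup_{\delta\to0}\widetilde R\le\limsup_{\delta\to0}R$. There is nothing to check when $q=\infty$. For $q<\infty$,

$$\widetilde S(\delta)=\int_0^\infty S(\delta t^{1/q})e^{-t}dt,\qquad \widetilde T(\delta)=\int_0^\infty T(\delta t^{1/q})e^{-t}dt\ge e^{-1}T(\delta).$$

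If $S\le\gamma T$ on $(0,\delta_0]$, then $\widetilde S(\delta)\le\gamma\widetilde T(\delta)+e^{-(\delta_0/\delta)^q}$. The last term is $o(\widetilde T(\delta))$ by Lemma (7.1), which proves the claim.

We may assume $\limsup R<1$. Take $\gamma$ with $\limsup R<\gamma<1$, and define $t$ by

$$\kappa^t=\frac{1-\gamma}{(k-1)\gamma}.$$

Eq. (7.8) gives $\widetilde T(\delta)\le\kappa^{-t}\widetilde T(\kappa\delta)$ for all small $\delta$. Iterating gives $T(\delta)\le e\,\widetilde T(\delta)=O(\delta^t)$. Hence $t\le s$, which means $\gamma\ge1/(1+(k-1)\kappa^s)$. This proves Eq. (4.3), including the version for metric spaces.

**Sharpness.** Let $n\ge\max\{k,2s\}$ and $m=\lfloor n/k\rfloor$. Choose $k$ disjoint blocks of $m$ coordinates. Let $\xi_i$ have independent uniform entries $\pm(2m)^{-1/q}$ in block $i$ and zeros elsewhere. Fix $0<\tau<1/3$. Let $p_i$ be the density of $\xi_i+U$, where $U$ is independent of $\xi_i$ and uniform on the $\ell_q^n$ ball of radius $\tau$.

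For $i\ne j$, we always have $\|\xi_i-\xi_j\|_q=1$. Therefore

$$I_s(p_i,p_j)\ge(1+2\tau)^{-s}.$$

Two independent copies $\xi_i,\xi_i'$ differ in $h\sim\operatorname{Bin}(m,1/2)$ coordinates. For $q<\infty$, their distance is $\kappa(2h/m)^{1/q}$. For $q=\infty$, it is $2$ unless $h=0$. Hoeffding's inequality gives a constant $c_1=c_1(q,\tau)>0$ with

$$\mathbb P(\|\xi_i-\xi_i'\|_q<\kappa-\tau)\le e^{-c_1m}.$$

For every fixed $y$, comparison of volumes gives $\mathbb P(\|y+U\|_q<r)\le\min\{1,(r/\tau)^n\}$. Hence

$$\mathbb E\|y+U\|_q^{-s}\le\frac n{n-s}\,\tau^{-s}\le2\tau^{-s}.$$

Conditioning on $\xi_i,\xi_i'$, we obtain $I_s(p_i)\le(\kappa-3\tau)^{-s}+2\tau^{-s}e^{-c_1m}$. By Theorem (4.1),

$$\frac1{\rho_k(\ell_q^n,s)}\ge1+\frac{(k-1)(1+2\tau)^{-s}}{(\kappa-3\tau)^{-s}+2\tau^{-s}e^{-c_1m}}. \tag{7.9}$$

Let $n\to\infty$ and then $\tau\to0$. Together with Eq. (4.3), this proves the stated limit.

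Finally, suppose Eq. (4.2) held for all $n$ with some $\kappa'<\kappa$. If $q>2$, we may increase $\kappa'$ so that $1<\kappa'<\kappa$. The lower-bound argument would then give $\rho_k(\ell_q^n,s)\ge1/(1+(k-1)\kappa'^s)$, contradicting the limit. If $q=2$, take $\alpha=\beta$ with two distinct atoms. Then $\Phi_\delta(\alpha,\alpha)$ is strictly increasing in $\delta$, which excludes $\kappa'<1$. This proves the sharpness claim in Theorem (4.3). □

### 7.6 Proof of Corollary (5.1)

For $0<s<n$, parts 1–3 follow from Theorem (4.2) and facts (F1)–(F3). If $s=0$, the metric-space case of Theorem (4.4) gives the bound $1/k$. If $s=n$, embed $E$ isometrically in an $(n+1)$-dimensional normed space, and apply Theorem (4.2) and (F1) there.

For part 4, Eq. (4.3) gives the lower bound $1/(k\kappa^n)$. For the upper bound, fix $\tau$ with $\kappa-3\tau>1+2\tau$. Take $s=\sigma n$, where $0<\sigma\le1/2$ is so small that $(\kappa/\tau)^{\sigma n}e^{-c_1\lfloor n/k\rfloor}\le1$ for large $n$. The denominator in Eq. (7.9) is then at most $3(\kappa-3\tau)^{-s}$. Hence

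$$\rho_k(\ell_q^n,\sigma n)\le3\Big(\frac{1+2\tau}{\kappa-3\tau}\Big)^{\sigma n},$$

which decays exponentially in $n$. □

## References

N. Alon and R. Yuster. The 123 theorem and its extensions. *Journal of Combinatorial Theory, Series A*, 72, 1995.

C. Diks, W. R. van Zwet, F. Takens and J. DeGoede. Detecting differences between delay vector distributions. *Physical Review E*, 53, 1996.

A. Fawzi, H. Fawzi and O. Fawzi. Adversarial vulnerability for any classifier. *NeurIPS*, 2018. arXiv:1802.08686.

J.-Y. Franceschi, A. Fawzi and O. Fawzi. Robustness of classifiers to uniform $\ell_p$ and Gaussian noise. *AISTATS*, 2018. arXiv:1802.07971.

P. Grassberger and I. Procaccia. Measuring the strangeness of strange attractors. *Physica D*, 9, 1983.

N. J. Kalton, A. Koldobsky, V. Yaskin and M. Yaskina. The geometry of $L_0$. *Canadian Journal of Mathematics*, 59:1029–1049, 2007.

H. Kantz. Quantifying the closeness of fractal measures. *Physical Review E*, 49, 1994.

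A. Koldobsky. Positive definite distributions and subspaces of $L_{-p}$ with applications to stable processes. *Canadian Mathematical Bulletin*, 42, 1999. Theorem numbers follow arXiv:math/9610208.

A. Koldobsky. *Fourier Analysis in Convex Geometry*. American Mathematical Society, 2005.

J. Li and M. Madiman. A combinatorial approach to small ball inequalities for sums and differences. *Combinatorics, Probability and Computing*, 28, 2019. arXiv:1601.03927.

J. L. X. Li and B. Szegedy. On the logarithmic calculus and Sidorenko's conjecture. arXiv:1107.1153, 2011.

A. Naor and K. Oleszkiewicz. Moments of the distance between independent random vectors. In *Geometric Aspects of Functional Analysis*, Springer, 2020. arXiv:1905.01274.

I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 44, 1938.

B. Wang, J. Gao and Y. Qi. A theoretical framework for robustness of (deep) classifiers against adversarial examples. arXiv:1612.00334, 2016.
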